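# Minimax Rates for Learning Representations from Sparse Perturbations

Claude

*Autonomous unpublished manuscript*

## Abstract

Ahuja, Hartford and Bengio showed that latent variables can be identified from observations taken before and after finitely many sparse shifts. We ask how many observations this takes, and how the answer depends on which latents each shift moves. For every sparsity pattern and almost every choice of shifts, we determine the minimax error up to logarithmic factors. With $d$ latents, $n$ samples, and an unknown mixing map of smoothness $s\ge d+2$, it is

$$n^{-\frac sd\,\min\left\{1,\ \frac{2s+d}{2s+2\tau}\right\}},\qquad \tau=\max_{T}\frac{|T|}{|N(T)|-|T|},$$

where $T$ ranges over nonempty sets of latents and $N(T)$ is the set of shifts that move some latent in $T$. Recovery is impossible if a denominator is not positive. Perturbations therefore match the fully supervised rate exactly when $\tau\le d/2$. This takes $d+2$ perturbations, and perturbations that move at most two latents suffice. Fitting the original objective exactly is polynomially slower in the worst case, for every pattern with finite $\tau$. One correction step closes the gap.

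## 1 Introduction

Slide a matchstick along a tape measure and check that it always spans the same number of marks. Is the tape evenly printed? It need not be, since a ripple that repeats once per matchstick passes every check. A second stick of unrelated length exposes every ripple, but it barely exposes those whose period almost divides both lengths. After finitely many checks, such ripples can still hide.

An agent that learns coordinates for a scene by pushing objects is in the same position. Its encoder is the tape and its actions are the sticks. Ahuja et al. (2022a) formalized this setting: each action adds a fixed, unknown, sparse vector to the latents, and the encoder is trained to turn each action into a fixed shift. Their guarantees concern infinite data and zero loss. This leads to our main question: *with finitely many samples, which sparse perturbations are as informative as being told the latents?*

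The answer depends on a single number $\tau$, which measures how few spare perturbations act on a set of latents. Our contributions are the following.

- We show that a population loss of $\epsilon^2$ guarantees latent error $\epsilon^{s/(s+\tau)}$, and that this exponent is sharp.
- We find the worst-case error of smooth encoders with zero training loss.
- We find the minimax error, which is polynomially smaller. Our estimator does not need to know the perturbations, their pattern, or the latent density.
- For every number of perturbations above $d$, we give an optimal pattern that moves at most two latents at a time. With $d$ perturbations recovery is impossible. With $d+1$ it is slower than supervised learning. With $d+2$ it is equally fast.

## 2 Related works

Paired observations were used for disentanglement by Locatello et al. (2020) and for causal representations by Brehmer et al. (2022). Cao et al. (2026) show that logarithmically many paired environments suffice when targets are resampled at random, and give finite-sample guarantees in a parametric submodel. We study the deterministic shifts of Ahuja et al. (2022a), which build on Ahuja et al. (2022b). Their Assumption 3 restricts the *learned* map in a way that discards periodic solutions. We ask only that the encoder be smooth.

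Finite-sample guarantees are known under linear mixing (Acartürk et al., 2024; Lee et al., 2026) and for contrastive nonlinear ICA with encoders of controlled Rademacher complexity (Lyu and Fu, 2022; Jiang, 2026). Klindt et al. (2026) and Nicollier et al. (2026) bound the latent error by the excess loss, using a spectral gap of a random transition. Finitely many fixed shifts have no such gap. To our knowledge, no convergence rate was known for them.

Our proofs use several classical ideas. Small divisors govern the rates of boxcar deconvolution (Johnstone and Raimondo, 2004; Pensky and Sapatinas, 2011), a linear problem with a known operator and additive noise. Aka et al. (2018) express the almost sure Diophantine exponent of a rational family of matrices as a maximum over pigeonhole obstructions. Our $\tau$ has this form, but we also need to count near-resonances, so we argue directly. Our correction is a Newton step for a conjugacy equation, as in Moser (1990). It gains accuracy by integrating a residual at random points (Bakhvalov, 1959), with weights inspired by the higher-order bias corrections of Robins et al. (2008). The supervised benchmark $n^{-s/d}$ is the usual noiseless rate (see Kohler and Krzyżak, 2013).

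## 3 Latent recovery under sparse perturbations

**Data generation process.** Fix integers $d\ge2$, $s\ge d+2$ and $d_x\ge d$, and a constant $M$ that is sufficiently large in terms of $d$ and $s$. Let $\mathcal F$ be the set of encoders $f:\mathbb R^{d_x}\to\mathbb R^d$ with $\|\nabla^jf\|_\infty\le M$ for $1\le j\le s$. Top-order derivatives are understood in the weak sense throughout.

**Assumption 1.** The learner observes $(x_i,\tilde x_{i1},\dots,\tilde x_{im})$ for $i=1,\dots,n$, where

$$z_i\overset{\text{iid}}{\sim}p_Z,\qquad x_i=g(z_i),\qquad \tilde x_{ik}=g(z_i+\delta_k).$$

The map $g:\mathbb R^d\to\mathbb R^{d_x}$ has a left inverse in $\mathcal F$. It satisfies $|g(0)|\le M$ and $\|\nabla^jg\|_\infty\le M$ for $1\le j\le s$. The density satisfies $|\nabla^j\log p_Z(z)|\le M(1+|z|^2)$ for $0\le j\le s-1$.

Write $\mathcal M$ for the set of such pairs $(g,p_Z)$. The latents may be dependent. The *pattern* of $\Delta=[\delta_1,\dots,\delta_m]$ is the list of nonempty blocks $\mathcal B_k=\operatorname{supp}\delta_k\subseteq[d]$.

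**Assumption 2.** The matrix $\Delta$ has rank $d$, with singular values in $[1/M,M]$. Its nonzero entries lie outside a Lebesgue null set that depends only on the pattern (see Lemma 1).

**Learning objective.** The learner's knowledge of sparsity is a list of candidate patterns. A matrix is *allowed* if its columns are supported in the blocks of one candidate, and we assume that $\Delta$ is allowed. Taking every block to be $[d]$ expresses no knowledge. Let $\mathcal D$ be the set of allowed $d\times m$ matrices whose $d$ singular values lie in $[1/M,M]$. For $f\in\mathcal F$ and $\Delta'\in\mathcal D$, the objective of Ahuja et al. (2022a) is

$$\mathcal L(f,\Delta')=\sum_k\mathbb E\,|f(\tilde x_k)-f(x)-\delta_k'|^2 .$$

An *exact fit* is a pair in $\mathcal F\times\mathcal D$ with zero empirical loss. One always exists.

Let $\mathcal A$ be the set of invertible matrices $A$ for which $A\Delta$ is allowed. This is the linear ambiguity that the learner's knowledge leaves. With $B_1$ the unit ball, define

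$$\operatorname{err}(f)=\inf_{A\in\mathcal A,\ c\in\mathbb R^d}\big\|A^{-1}(f(g(z))-c)-z\big\|_{L^2(B_1)} .$$

All our lower bounds remain true when the infimum is over all invertible $A$.

Constants $C,c>0$ may depend on $\Delta$ and the fixed parameters, but not on $(g,p_Z)$. The symbols $\lesssim$, $\gtrsim$ and $\approx$ also hide a fixed power of the logarithm of the large parameter ($n$, $R$ or $1/\epsilon$).

### 3.1 Sparse perturbations

**Definition 1.** For nonempty $T\subseteq[d]$, let $N(T)=\{k:\mathcal B_k\cap T\ne\emptyset\}$. The *surplus* of $T$ is $\operatorname{sur}(T)=|N(T)|-|T|$. Set

$$\tau=\max_T\frac{|T|}{\operatorname{sur}(T)},\qquad \bar\tau=\max\{\tau,d/2\},$$

with $\tau=\infty$ if some surplus is not positive. A finite $\tau$ is at most $d$.

Consider a ripple in the latents of $T$. It can be made exactly periodic for $|T|$ of the perturbations, which leaves $\operatorname{sur}(T)$ perturbations to detect it. Among the roughly $R^{|T|}$ such ripples of frequency at most $R$, one is detected only with strength $R^{-|T|/\operatorname{sur}(T)}$. Our first result says that nothing hides better than this.

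**Theorem 1.** Suppose Assumptions 1 and 2 hold and $\tau<\infty$. As $\epsilon\to0$,

$$\sup\big\{\operatorname{err}(f):(g,p_Z)\in\mathcal M,\ (f,\Delta')\in\mathcal F\times\mathcal D,\ \mathcal L(f,\Delta')\le\epsilon^2\big\}\approx\epsilon^{\frac{s}{s+\tau}} .$$

All proofs are in the Appendix. We next consider a learner that minimizes the training loss.

**Theorem 2.** Under the same assumptions,

$$\sup_{\mathcal M}\ \mathbb E\sup_{\text{exact fits }(f,\Delta')}\operatorname{err}(f)\approx n^{-\frac sd\cdot\frac{s}{s+\tau}} .$$

The lower bound already holds for $g=\mathrm{id}$ and Gaussian latents.

The data are noiseless, so one might expect an exact fit to use all the available information. Our main result shows that it need not.

**Theorem 3.** Under the same assumptions,

$$\inf_{\hat f}\ \sup_{\mathcal M}\ \mathbb E\operatorname{err}(\hat f)\approx n^{-\frac sd\cdot\frac{s+d/2}{s+\bar\tau}} .$$

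The upper bound is attained by an estimator that uses only the data, $d$, $s$, $M$ and the candidate list. The lower bound holds even if $\Delta$ is known. If the labels $z_1,\dots,z_n$ are also revealed, the minimax error is $\approx n^{-s/d}$. If $\tau=\infty$, the minimax error without labels is bounded away from zero.

The estimator computes an exact fit on half of the data. It uses the other half to estimate Fourier coefficients of the fit's residual, and subtracts the ripples that they reveal. Averaging gains a factor $n^{-1/2}$. At the highest useful frequency, $n^{1/d}$, weak detection loses a factor $n^{\tau/d}$. The two balance at $\tau=d/2$.

#### 3.1.1 Non-overlapping perturbations

Partition the latents into at least two blocks of size $p$, and give each block $p+r$ perturbations. A set that meets $j$ blocks has size at most $jp$ and surplus at least $jr$, with equality for a whole block. Hence $\tau=p/r$, and Theorem 3 gives the following.

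**Corollary 1.** If $r=0$, consistent recovery is impossible. If $r\ge1$, the minimax error is $\approx n^{-s/d}$.

For $p=1$, suppose the learner knows only that perturbations are one-sparse. Then $\mathcal A$ consists of the scaled permutation matrices. Two step sizes per coordinate thus give full disentanglement at the supervised rate. The failure at $r=0$ comes from the periodic encoders that Ahuja et al. (2022a) exclude by assumption.

#### 3.1.2 Overlapping perturbations

Overlap lets latents share their spare perturbations. For $m=d+r$ with $r\ge1$, the *chain pattern* consists of the $d+1$ blocks

$$\{1\},\ \{1,2\},\ \{2,3\},\ \dots,\ \{d-1,d\},\ \{d\}$$

and the $r-1$ extra blocks $\{\lceil id/r\rceil\}$, $1\le i<r$.

**Theorem 4.** Every pattern with $m>d$ blocks has $\tau\ge d/(m-d)$, and the chain pattern attains equality. If the candidates are the chain pattern and its relabelings of the latents, then $\mathcal A$ consists of the scaled permutation matrices. Consequently, $d+2$ perturbations are necessary and sufficient for the rate $\approx n^{-s/d}$. With $d+1$ perturbations the best rate is $\approx n^{-\frac sd\cdot\frac{2s+d}{2s+2d}}$.

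In particular, dense perturbations never give a better exponent than two-sparse ones.

## 4 Worked examples

Consider four balls in the plane, so that $d=8$, and take $s=10$. The table lists the exponent $\beta$ in the error $n^{-\beta}$. The entries are computed from the theorems; we ran no simulations. Full supervision gives $\beta=1.25$.

| Pattern | $m$ | $\tau$ | Worst exact fit | Minimax |
|---|---|---|---|---|
| Each coordinate once | 8 | $\infty$ | 0 | 0 |
| Chain | 9 | 8 | 0.69 | 0.97 |
| Chain with extra block $\{1\}$ | 10 | 7 | 0.74 | 1.03 |
| Chain with extra block $\{4\}$ | 10 | 4 | 0.89 | 1.25 |
| Each ball three times | 12 | 2 | 1.04 | 1.25 |
| Each coordinate twice | 16 | 1 | 1.14 | 1.25 |

The third and fourth patterns both identify the latents, and they differ only in the target of one perturbation. Only the fourth matches supervision.

## 5 Discussion and limitations

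Our rates are sharp up to logarithms for almost every $\Delta$. The constants are not uniform in $\Delta$, because rational shifts admit periodic solutions. We assume $s\ge d+2$, measure error on a bounded region, and do not address the cost of finding an exact fit. The disentanglement statement of Theorem 4 uses knowledge of the pattern. Without that knowledge, the same rate holds for affine recovery.

The upper bounds of Theorems 1 and 2 use only that $p_Z$ is locally bounded below. The correction step also uses its smoothness. We do not know whether any estimator improves on Theorem 2 for rough densities.

## References

- Acartürk, Varıcı, Shanmugam and Tajer (2024). Sample complexity of interventional causal representation learning. *NeurIPS*.
- Ahuja, Hartford and Bengio (2022a). Weakly supervised representation learning with sparse perturbations. arXiv:2206.01101.
- Ahuja, Hartford and Bengio (2022b). Properties from mechanisms: an equivariance perspective on identifiable representation learning. *ICLR*.
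- Aka, Breuillard, Rosenzweig and de Saxcé (2018). Diophantine approximation on matrices and Lie groups. *Geom. Funct. Anal.*
- Bakhvalov (1959). On the approximate calculation of multiple integrals. *Vestnik Moskov. Univ.*
- Brehmer, de Haan, Lippe and Cohen (2022). Weakly supervised causal representation learning. *NeurIPS*.
- Cao, Hao, You, Guo and Li (2026). Logarithmic interventions suffice for nonlinear causal representation learning. arXiv:2612.07642.
- Jiang (2026). Finite-sample analysis of nonlinear independent component analysis. arXiv:2604.08850.
- Johnstone and Raimondo (2004). Periodic boxcar deconvolution and Diophantine approximation. *Ann. Statist.*
- Klindt, LeCun and Balestriero (2026). When does LeJEPA learn a world model? arXiv:2605.26379.
- Kohler and Krzyżak (2013). Optimal global rates of convergence for interpolation problems with random design. *Statist. Probab. Lett.*
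- Lee, Jin and Aragam (2026). Beyond identifiability: learning causal representations with few environments and finite samples. arXiv:2603.25796.
- Locatello, Poole, Rätsch, Schölkopf, Bachem and Tschannen (2020). Weakly-supervised disentanglement without compromises. *ICML*.
- Lyu and Fu (2022). On finite-sample identifiability of contrastive learning-based nonlinear independent component analysis. *ICML*.
- Moser (1990). On commuting circle mappings and simultaneous Diophantine approximations. *Math. Z.*
- Narcowich, Ward and Wendland (2005). Sobolev bounds on functions with scattered zeros, with applications to radial basis function surface fitting. *Math. Comp.*
- Nicollier, Meinhardt-Llopis, Pic, Musé and Facciolo (2026). Beyond Gaussian worlds: latent geometry matters for JEPAs. arXiv:2609.21656.
- Pensky and Sapatinas (2011). Multichannel boxcar deconvolution with growing number of channels. arXiv:1102.2298.
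- Robins, Li, Tchetgen Tchetgen and van der Vaart (2008). Higher order influence functions and minimax estimation of nonlinear functionals. *IMS Collections*.

## 6 Appendix

Section 6.1 counts near-resonances. Sections 6.2 and 6.3 prove the upper and lower bounds. Section 6.4 proves Theorem 4, and Section 6.5 gives an extension. Throughout, $n$ is large and $\epsilon$ is small.

Write $e(t)=\exp(2\pi\mathrm it)$, and let $\langle t\rangle$ be the distance from $t$ to $\mathbb Z$. A *basis* is a set $I$ of $d$ column indices for which $\Delta_I$ is invertible. Given a basis, put

$$\gamma_k=\Delta_I^{-1}\delta_k,\qquad \sigma(\xi)=\max_k|e(\xi\cdot\gamma_k)-1|\quad(\xi\in\mathbb Z^d).$$

The vectors $\gamma_k$ with $k\in I$ are the standard basis of $\mathbb R^d$.

### 6.1 Near-resonances

**Lemma 1.** Fix a pattern with $\tau<\infty$. For almost every $\Delta$ with this pattern, every basis and every $R\ge2$:

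(a) $\sigma(\xi)\gtrsim R^{-\tau}$ whenever $0<|\xi|\le R$.

(b) $\sum_{0<|\xi|\le R}\sigma(\xi)^{-2}\lesssim R^{2\bar\tau}$.

(c) Some $\omega\in\mathbb R^d$ has $c\le|\omega|\le CR$ and $\langle\omega\cdot\delta_k\rangle\le CR^{-\tau}$ for all $k$.

(d) $|\Delta\nu|\ge c|\nu|^{-m-1}$ for all $\nu\in\mathbb Z^m\setminus\{0\}$.

*Proof.* By Hall's theorem, almost every $\Delta$ has rank $d$. Fix an integer $J$, and draw the nonzero entries independently and uniformly from $[-J,J]$. For $R=2^K$ and $t=2^{-L}$ with integers $K,L\ge1$, put

$$E=\{\omega: J^{-1}\le|\omega|_\infty\le JR,\ \langle\omega\cdot\delta_k\rangle\le2t\ \ \forall k\},\qquad G(R,t)=\max_TR^{|T|}t^{\operatorname{sur}(T)} .$$

We claim that

$$\mathbb E\operatorname{vol}(E)\le Ct^d(K+L)^dG(R,t).\tag{1}$$

Fix $\omega$ with $J^{-1}\le|\omega|_\infty\le JR$. Let $\ell_j$ be the least nonnegative integer with $|\omega_j|\le2^{\ell_j}t$, and let $T_i=\{j:\ell_j\ge i\}$ for $i\ge1$. These sets decrease. For an integer $C_0=C_0(J)$, they are nonempty when $i\le L-C_0$ and empty when $i>L+K+C_0$. If $L\le C_0$, then (1) follows from $\operatorname{vol}(E)\le CR^d$. So assume $L>C_0$.

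Let $j\in\mathcal B_k$ with $\ell_j\ge1$. Conditioning on all entries of $\delta_k$ except the $j$th gives

$$\mathbb P(\langle\omega\cdot\delta_k\rangle\le2t)\le C(t+t/|\omega_j|)\le C2^{-\min(L,\ell_j)} .$$

The final bound is trivial if $\ell_j=0$. Choose the best $j$ for each $k$. The columns are independent, so

$$\mathbb P(\omega\in E)\le C2^{-\sum_{i\le L}|N(T_i)|}.$$

The points with a given vector $(\ell_j)$ have volume at most $Ct^d2^{\sum_i|T_i|}$. Let $T$ have the least surplus among $T_1,\dots,T_{L-C_0}$. Then

$$\sum_i|T_i|-\sum_{i\le L}|N(T_i)|\le-(L-C_0)\operatorname{sur}(T)+(K+2C_0)|T| .$$

So each vector $(\ell_j)$ contributes at most $Ct^dG(R,t)$. There are at most $C(K+L)^d$ vectors, which proves (1).

Since $\sum_{K,L}(K+L)^{-3}<\infty$, Markov's inequality and Borel–Cantelli give, almost surely,

$$\operatorname{vol}(E)\le C(\Delta)\,t^d(K+L)^{d+3}G(R,t)\quad\text{for all }K,L.$$

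Discard the exceptional null set for every $J$, and take $J$ large in terms of $\Delta$. For each $\xi$ with $0<|\xi|\le R$ and $\sigma(\xi)\le t$, the ball of radius $ct$ about $\Delta_I^{-\top}\xi$ lies in $E$. These balls are disjoint. After rounding to powers of two, we get for all $R\ge2$ and $0<t\le\frac12$

$$\#\{0<|\xi|\le R:\sigma(\xi)\le t\}\le C\log^{d+3}(R/t)\,G(R,t).\tag{2}$$

(a) If $R^\tau t\le1$, then $R^{|T|}t^{\operatorname{sur}(T)}\le(R^\tau t)^{\operatorname{sur}(T)}\le R^\tau t$. For $t=R^{-\tau}(\log R)^{-d-4}$ and large $R$, the right side of (2) is therefore below one.

(b) Terms with $\sigma>\frac12$ contribute $O(R^d)$. Group the others dyadically. By (a) there are $O(\log R)$ groups, each at a level $t\gtrsim R^{-\tau}$. By (2), a group contributes $\lesssim\max_TR^{|T|}t^{\operatorname{sur}(T)-2}$. If $\operatorname{sur}(T)\ge2$, the term is at most $R^d$. If $\operatorname{sur}(T)=1$, then $|T|\le\tau$ and the term is $\lesssim R^{2\tau}$.

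(c) Let $T$ attain $\tau$. The restrictions to $T$ of the $\delta_k$ with $k\in N(T)$ span $\mathbb R^T$. Choose $|T|$ independent ones. Their dual lattice in $\mathbb R^T$ has more than $R^{|T|}$ points of norm at most $CR$. Pairing with the remaining restrictions maps these points into a torus of dimension $\operatorname{sur}(T)$. Two images lie within $CR^{-\tau}$ of each other. Take $\omega$ to be the difference of the two points, extended by zero.

(d) For fixed $\nu\neq0$, some coordinate of $\Delta\nu$ has density at most one. Hence $\mathbb P(|\Delta\nu|\le|\nu|^{-m-1})\le2|\nu|^{-m-1}$, which is summable, and $\mathbb P(\Delta\nu=0)=0$. Apply Borel–Cantelli. ∎

### 6.2 Upper bounds

Fix a smooth $\chi\ge0$, supported in $(-1,1)^d$, with $\sum_{\lambda\in\mathbb Z^d}\chi(\cdot+\lambda)=1$. For a function $h$, define

$$D_kh=h(\cdot+\gamma_k)-h,\qquad Ph=\sum_\lambda(\chi h)(\cdot+\lambda),\qquad h_\xi=\int\chi(y)h(y)e(-\xi\cdot y)\,dy .$$

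The $h_\xi$ are the Fourier coefficients of the periodic function $Ph$. Below, $B$ is any fixed ball and $B^+$ is a sufficiently large fixed ball. The next lemma holds for any bounded vectors $\gamma_k$ such that $(\gamma_k)_{k\in I}$ is the standard basis.

**Lemma 2.** For $q\in\{2,\infty\}$,

$$\|h-Ph\|_{L^q(B)}\le C\sum_{j\in I}\|D_jh\|_{L^q(B^+)}.\tag{3}$$

Moreover, there are uniformly bounded functions $\psi_{kj}$, supported in a fixed cube and determined by the $\gamma_k$, such that the functionals

$$\mathcal T_{k\xi}(U)=\int\Big(\chi U_k-e(\xi\cdot\gamma_k)\sum_{j\in I}\psi_{kj}U_j\Big)e(-\xi\cdot y)\,dy$$

satisfy

$$(e(\xi\cdot\gamma_k)-1)\,h_\xi=\mathcal T_{k\xi}(D_1h,\dots,D_mh)\qquad(\xi\in\mathbb Z^d).\tag{4}$$

*Proof.* We have $h(y)-Ph(y)=\sum_\lambda\chi(y+\lambda)(h(y)-h(y+\lambda))$. Telescoping each difference along a lattice path gives (3).

The integer translates of $\beta=\chi(\cdot-\gamma_k)-\chi$ sum to zero. With $\beta_\lambda=\beta\,\chi(\cdot+\lambda)$, this gives the finite sum $\beta=\sum_\lambda(\beta_\lambda-\beta_\lambda(\cdot-\lambda))$. Telescoping again, we can write $\beta=\sum_{j\in I}(\psi_{kj}(\cdot-\gamma_j)-\psi_{kj})$. A change of variables gives

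$$\int\chi\,D_kh\;e(-\xi\cdot y)=(e(\xi\cdot\gamma_k)-1)h_\xi+e(\xi\cdot\gamma_k)\int\beta h\,e(-\xi\cdot y).$$

Since $\xi\cdot\gamma_j\in\mathbb Z$ for $j\in I$, the last integral equals $\sum_{j\in I}\int\psi_{kj}D_jh\,e(-\xi\cdot y)$. ∎

We record two properties. First, Parseval's identity gives $\sum_\xi|\mathcal T_{k\xi}(U)|^2\le C\|U\|_{L^2(B^+)}^2$. Second, if $\kappa=(\kappa_k)$ is constant and $\kappa_j=0$ for $j\in I$, then $\mathcal T_{k\xi}(\kappa)$ equals $\kappa_k$ for $\xi=0$ and vanishes otherwise.

For $(f,\Delta')\in\mathcal F\times\mathcal D$, put $a=f\circ g$ and $u_k(z)=a(z+\delta_k)-a(z)-\delta_k'$.

**Lemma 3.** Let $I$ be a basis and $A=\Delta_I'\Delta_I^{-1}$. Suppose $\|u\|_{L^2(B^+)}\le\epsilon$. Then:

(a) $|A\Delta-\Delta'|\le C\epsilon$, $|A^{-1}|\le C$, and $|A-A_*|\le C\epsilon$ for some $A_*\in\mathcal A$.

(b) $\inf_c\|a(z)-Az-c\|_{L^2(B)}\lesssim\epsilon^{s/(s+\tau)}$. Hence $\operatorname{err}(f)\lesssim\epsilon^{s/(s+\tau)}$.

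(c) If also $\|u\|_{L^\infty(B^+)}\le\epsilon$, then $\|\nabla a-A\|_{L^\infty(B)}\lesssim\epsilon^{(s-1)/(s+\bar\tau)}$.

*Proof.* Let $h(w)=a(\Delta_Iw)-\Delta_I'w-a(0)$. On fixed balls, $h$ and $Ph$ have bounded derivatives of orders $0,\dots,s$. Also,

$$D_kh=u_k(\Delta_I\,\cdot)-\kappa_k,\qquad\kappa_k=A\delta_k-\delta_k',$$

and $\kappa_k=0$ for $k\in I$.

(a) Equation (4) at $\xi=0$ gives $|\kappa_k|\le C\epsilon$. The bounds on the singular values of $\Delta$ and $\Delta'$ then give $|A^{-1}|\le C$. Fix a candidate pattern that supports $\Delta'$. Consider the linear map that sends a matrix $X$ to the entries of $X\Delta$ outside this pattern. Its value at $A$ is $O(\epsilon)$, so $A$ is within $C\epsilon$ of some $A_*$ in its kernel. For small $\epsilon$, $A_*$ is invertible.

(b) Equation (4) at $\xi\ne0$ gives

$$\sum_{\xi\ne0}\sigma(\xi)^2|h_\xi|^2\le C\epsilon^2.\tag{5}$$

Smoothness gives $\sum_{|\xi|>R}|h_\xi|^2\le CR^{-2s}$. By (3) and Lemma 1(a), $\|h-h_0\|_{L^2(B)}\lesssim\epsilon R^\tau+R^{-s}$. Take $R=\epsilon^{-1/(s+\tau)}$. The bound on $\operatorname{err}(f)$ follows on replacing $A$ by $A_*$.

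(c) By (3) and interpolation between derivatives of orders $0$ and $s$, we have $|\nabla(h-Ph)|\le C\epsilon^{(s-1)/s}$ on $B$. Split $Ph$ by a smooth frequency cutoff supported in $|\xi|\le R$. By Jackson's inequality, the high-frequency part has gradient at most $CR^{1-s}$. By Cauchy–Schwarz, (5) and Lemma 1(b), the low-frequency part has gradient at most

$$CR\sum_{0<|\xi|\le R}|h_\xi|\lesssim\epsilon R^{1+\bar\tau}.$$

Take $R=\epsilon^{-1/(s+\bar\tau)}$. ∎

Since $p_Z\ge c$ on $B^+$, Lemma 3(b) proves the **upper bound of Theorem 1**.

For the rest of this subsection, let $\rho^d\asymp(\log n)^2/n$. Call an event *overwhelming* if it fails with probability at most $Ce^{-c\log^2n}$. Failures are harmless, because $\mathcal A$ contains all nonzero multiples of the identity and so every continuous encoder has error at most $C$. The next lemma is a standard bound for functions with scattered zeros (cf. Narcowich et al., 2005).

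**Lemma 4.** With overwhelming probability, every exact fit satisfies $\|u\|_{L^\infty(B)}\le C\rho^s$.

*Proof.* With overwhelming probability, each cube of the $\rho$-grid within distance one of $B$ contains some $z_i$. Fix a finite set $Y$ that is unisolvent for polynomials of degree below $s$. Interpolation on $Y$ stays uniformly stable under small displacements of its points. Take a large constant $K$. Given $z\in B$, choose a sample within $\sqrt d\rho$ of each point of $z+K\rho Y$. Since $u_k$ vanishes at these samples, its Taylor polynomial of degree $s-1$ at $z$ is $O(\rho^s)$ there. By stability, it is also $O(\rho^s)$ at $z$. ∎

Lemmas 3(b) and 4 prove the **upper bound of Theorem 2**. If labels are given, choose $f\in\mathcal F$ with $f(x_i)=z_i$ and apply the proof of Lemma 4 to $f\circ g-\mathrm{id}$. This proves the **supervised upper bound**.

The correction step must integrate a function from samples whose density is unknown.

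**Lemma 5.** Consider $\lfloor n/2\rfloor$ iid draws, each of which is either discarded or lies in a fixed cube $Q_0$. Suppose their sub-probability density on $Q_0$ satisfies $q\ge c$ and has bounded derivatives of orders $0,\dots,s-1$. There is a quadrature rule $\hat{\mathcal I}$ on these points, not depending on $q$, such that for each fixed bounded $F$, with overwhelming probability,

$$\Big|\hat{\mathcal I}(F)-\int_{Q_0}F\Big|\le C\|F\|_\infty\,\rho^{d/2}\log n .$$

*Proof.* Divide $Q_0$ into cubes $Q$ of side $\rho$. With overwhelming probability, each contains at least $s-1$ points. Call the first ones $y_{Q,0},\dots,y_{Q,s-2}$. Condition on which cube, if any, contains each draw. These points are then independent, with density $q_Q=1+O(\rho)$ relative to the uniform distribution on $Q$.

Let $K_Q$ be the kernel of the orthogonal projection $\Pi$ onto polynomials of degree at most $s-2$, for that uniform distribution. By scaling, $|K_Q|\le C$. By Taylor's theorem, $\Pi q_Q=q_Q+O(\rho^{s-1})$. Define

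$$W_Q=\sum_{l=0}^{s-2}\prod_{j=1}^l\big(1-K_Q(y_{Q,0},y_{Q,j})\big),\qquad\hat{\mathcal I}(F)=\rho^d\sum_QW_QF(y_{Q,0}).$$

Then $|W_Q|\le C$, and

$$\mathbb E[W_Q\mid y_{Q,0}=y]=\sum_{l=0}^{s-2}(1-\Pi q_Q(y))^l=\frac1{q_Q(y)}+O(\rho^{s-1}).$$

So the bias is $O(\rho^{s-1}\|F\|_\infty)$, and $s-1\ge d/2$. The sum has $O(\rho^{-d})$ independent terms of size $O(\rho^d\|F\|_\infty)$. Hoeffding's inequality finishes the proof. ∎

**Proof of the upper bound of Theorem 3.**

*Step 1: a first fit.* Choose an exact fit $(f_0,\Delta')$ to the first half of the data, with $f_0(0)=0$. The normalized class is compact under locally uniform convergence, so this choice can be made measurably. Condition on the first half, and assume the event of Lemma 4 for a sufficiently large ball.

Let $I$ maximize $|\det\Delta_I'|$. By Cauchy–Binet, $(\Delta_I')^{-1}$ is bounded in terms of $M,d,m$. Lemma 3(a), applied with any basis, then shows that $I$ is also a basis for $\Delta$. Put

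$$f_1=(\Delta_I')^{-1}f_0,\qquad\gamma_k'=(\Delta_I')^{-1}\delta_k',\qquad\alpha(w)=f_1(g(\Delta_Iw)).$$

Cramer's rule gives $|\gamma'_k|_\infty\le1$. Define $\sigma'$, $D_k'$, $\psi'_{kj}$ and $\mathcal T'_{k\xi}$ from the $\gamma_k'$. The learner knows all of these.

By Lemma 3(a), $\gamma_k'=\gamma_k+O(\rho^s)$. So $|\sigma'(\xi)-\sigma(\xi)|\le C\rho^{s-1}$ for $|\xi|\le1/\rho$. Since $\tau\le d<s-1$, Lemma 1(a) gives

$$\sigma'(\xi)\ge\sigma(\xi)/2\qquad(0<|\xi|\le1/\rho).\tag{6}$$

We also have $s(s-1)/(s+\bar\tau)>d/2$. Lemma 3(c) therefore gives $|\nabla\alpha-\mathrm{Id}|\le\rho^{d/2}$ on the fixed balls we use. In particular, $\alpha$ is injective on a large ball. Its inverse $b$ is defined on a ball of half that radius and has bounded derivatives up to order $s$.

*Step 2: the equation for the error.* Put

$$H(y)=y-b(y),\qquad U_k(y)=\alpha(b(y)+\gamma_k)-y-\gamma_k' .$$

Then $|\nabla H|\le C\rho^{d/2}$ and $|U_k|\le C\rho^s$. From $b(y+\gamma_k'+U_k(y))=b(y)+\gamma_k$ we get

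$$H(y+\gamma'_k+U_k(y))-H(y)=U_k(y)-(\gamma_k-\gamma'_k).$$

Hence, uniformly,

$$D_k'H=U_k-(\gamma_k-\gamma_k')+O(\rho^{s+d/2}).$$

The constant $\gamma_k-\gamma'_k$ vanishes for $k\in I$. Lemma 2 now gives $\|H-PH\|_{L^\infty(B)}\le C\rho^s$ and

$$(e(\xi\cdot\gamma_k')-1)H_\xi=\mathcal T'_{k\xi}(U)+O(\rho^{s+d/2})\qquad(\xi\ne0).\tag{7}$$

*Step 3: sampling the residual.* Let $Q_0$ be a fixed cube containing the supports of $\chi$ and the $\psi'_{kj}$. For $y\in Q_0$ we have $|b(y)|\le|y|+|\alpha(0)|+1$. So $|g(\Delta_Ib(y))|\le L_0$ for a constant $L_0$ that depends only on $M,d,m$.

From the second half of the data, retain the samples with $|x_i|\le L_0$ and $y_i:=f_1(x_i)\in Q_0$. The first condition forces $|z_i|\le M(L_0+M)$, so $\Delta_I^{-1}z_i$ lies in the ball where $\alpha$ is injective. The retained samples are thus exactly those with $z_i\in\Delta_Ib(Q_0)$. Their $y_i$ have density

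$$p_Z(\Delta_Ib(y))\,|\det(\Delta_I\nabla b(y))|,$$

which meets the conditions of Lemma 5. The values $U_k(y_i)=f_1(\tilde x_{ik})-y_i-\gamma_k'$ are observed. By Lemma 5 and a union bound, with overwhelming probability we obtain estimates satisfying

$$|\hat{\mathcal T}_{k\xi}-\mathcal T'_{k\xi}(U)|\lesssim\rho^{s+d/2}\qquad\text{for all }k\text{ and }|\xi|\le1/\rho.\tag{8}$$

*Step 4: the correction.* Choose an integer $R\in[2,1/\rho]$ to minimize

$$V(R)=R^{-s}+\rho^{s+d/2}\Big(\sum_{0<|\xi|\le R}\sigma'(\xi)^{-2}\Big)^{1/2}.$$

Let $k(\xi)$ attain the maximum in $\sigma'(\xi)$, and define

$$\hat H(y)=\operatorname{Re}\sum_{0<|\xi|\le R}\frac{\hat{\mathcal T}_{k(\xi)\xi}}{e(\xi\cdot\gamma'_{k(\xi)})-1}\,e(\xi\cdot y),\qquad\hat f=\Delta_I'\,(f_1-\hat H\circ f_1).$$

If any step is undefined, output $f_0$.

By (7), (8), Parseval's identity and the smoothness of $PH$,

$$\|H-H_0-\hat H\|_{L^2(B)}\lesssim\rho^s+V(R).$$

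Compare with the choice $R=\lfloor\rho^{-(s+d/2)/(s+\bar\tau)}\rfloor$. By (6) and Lemma 1(b), the right side is $\lesssim\rho^{s(s+d/2)/(s+\bar\tau)}$. Finally, with $A=\Delta'_I\Delta_I^{-1}$,

$$\hat f(g(z))=Az+\Delta_I'\,(H-\hat H)\big(\alpha(\Delta_I^{-1}z)\big).$$

Change variables, and replace $A$ by $A_*$ from Lemma 3(a) at a cost of $O(\rho^s)$. This gives the stated rate. ∎

### 6.3 Lower bounds

By padding with zeros, we may take $d_x=d$. Let $v$ be a unit vector. Let $\phi:\mathbb R^d\to\mathbb R$ have derivatives of orders $0,\dots,s$ bounded by a small constant. *Model $\phi$* is given by

$$f_\phi(x)=x+\phi(x)v,\qquad g=f_\phi^{-1},\qquad x\sim\mathcal N(0,\mathrm{Id}),\qquad z=f_\phi(x).$$

It lies in $\mathcal M$, since $\log p_Z=-|g|^2/2+\log\det\nabla g-\frac d2\log2\pi$. The law of the $x_i$ does not depend on $\phi$. The point $\tilde x_{ik}$ is the unique solution of

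$$\tilde x_{ik}=x_i+\delta_k+\big(\phi(x_i)-\phi(\tilde x_{ik})\big)v.\tag{9}$$

Consequently, given the $x_i$, models $\phi_0$ and $\phi_1$ produce the same data if $\phi_1-\phi_0$ takes equal values at the two points of each pair $(x_i,\tilde x_{ik})$ produced by model $\phi_0$.

**Lemma 6.** Fix $K\ge1$, and let $\theta$ be small in terms of $K$. Suppose that $\|\phi_0\|_\infty,\|\phi_1\|_\infty\le K\theta$, and that $\phi_1-\phi_0$ has distance at least $\theta/K$ from the affine functions in $L^2(B_{1/2})$. Then the errors of any encoder $f$ in the two models sum to at least $c\theta$.

*Proof.* Let $\eta$ exceed the sum. Work in $L^2(B_{1/2})$. The $d+2$ functions consisting of $1$, the coordinates of $f_{\phi_0}$, and $\phi_1-\phi_0=v\cdot(f_{\phi_1}-f_{\phi_0})$ all lie within $C\eta$ of the span of $1$ and the coordinates of $f$. That span has dimension at most $d+1$. So some unit vector $(\lambda_0,\lambda,\lambda_*)$ satisfies

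$$\|\lambda_0+\lambda\cdot x+(\lambda\cdot v)\phi_0+\lambda_*(\phi_1-\phi_0)\|\le C\eta .$$

If $|(\lambda_0,\lambda)|\ge C'\theta$ for a large constant $C'$, the affine part dominates and the left side is at least $\theta$. Otherwise $|\lambda_*|\ge\frac12$, and the left side is at least $\theta/(2K)-C\theta^2$. ∎

For $|\omega|\ge c$, the function $\cos(2\pi\omega\cdot x)$ has distance bounded below from the affine functions in $L^2(B_{1/2})$. This follows from continuity in $\omega$ and the Riemann–Lebesgue lemma.

**The case $\tau=\infty$.** Some $T$ has $|N(T)|\le|T|$. Hence some nonzero $\omega$ supported on $T$ has $\omega\cdot\delta_k\in\mathbb Z$ for all $k$. For a small constant $\theta$, the models $0$ and $\theta\cos(2\pi\omega\cdot x)$ produce the same data. Lemma 6 gives the claim. ∎

**Proof of the lower bound of Theorem 1.** Take $\omega$ from Lemma 1(c), $\theta=cR^{-s}$ and $\phi_1=\theta\cos(2\pi\omega\cdot x)$. In model $0$ we have $\mathcal L(f_{\phi_1},\Delta)\le CR^{-2(s+\tau)}$. The encoder $f_{\phi_1}$ has zero error in model $\phi_1$. By Lemma 6, its error in model $0$ is at least $c\theta$. Take $R=C\epsilon^{-1/(s+\tau)}$. ∎

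For finite samples, we bend this ripple slightly so that the observed pairs do not detect it at all. Let $\rho_0=(c_1/n)^{1/d}$ with $c_1$ small, and put $\chi_j(x)=\chi(x/\rho_0-j)$ for $j\in\mathbb Z^d$. Given $R$, take $\omega$ from Lemma 1(c) and choose $v\perp\omega$.

**Lemma 7.** With probability at least $1-1/n$, there are complex numbers $\mu_j$, depending on the data only through $x_1,\dots,x_n$, with the following properties. At most $Cn$ of them are nonzero, and $|\mu_j|\le CR^{-\tau}\log n$. The function

$$\Psi(x)=\operatorname{Re}\Big[e(\omega\cdot x)\Big(1+\sum_j\mu_j\chi_j(x)\Big)\Big]$$

satisfies $\Psi(x_i+\delta_k+tv)=\Psi(x_i)$ for all $i$, $k$ and $|t|\le\rho_0$.

*Proof.* Put $\delta_0=0$ and $x_{ik}=x_i+\delta_k$ for $0\le k\le m$. Call two points *close* if their distance is at most $(2+2\sqrt d)\rho_0$. Join $i\ne i'$ if some $x_{ik}$ is close to some $x_{i'k'}$.

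The Gaussian density is bounded. So the expected number of self-avoiding paths with $\ell$ edges is at most $n(Cn\rho_0^d)^\ell\le n2^{-\ell}$. With probability at least $1-1/n$, there is no such path with $\lceil2\log_2n\rceil$ edges. Assume this event.

Choose a rooted spanning tree in each component. Let $\mathbf 1_1,\dots,\mathbf 1_m$ be the standard basis of $\mathbb Z^m$, and let $\mathbf 1_0=0$. Give each root the label $\nu=0$. If the edge from a parent $i$ to a child $i'$ is witnessed by $(k,k')$, set $\nu_{i'}=\nu_i+\mathbf 1_k-\mathbf 1_{k'}$. With $\nu_{ik}=\nu_i+\mathbf 1_k$, we have

$$|\nu_{ik}|\le C\log n,\qquad x_{ik}=x_{\mathrm{root}}+\Delta\nu_{ik}+O(\rho_0\log n).$$

Close points belong to the same component. Their labels therefore differ by a vector $\nu$ with $|\nu|\le C\log n$ and $|\Delta\nu|\le C\rho_0\log n$. Lemma 1(d) forces $\nu=0$.

If the support of $\chi_j$ meets the ball $B(x_{ik},\rho_0)$, set $1+\mu_j=e(-\omega\cdot\Delta\nu_{ik})$. This is consistent, because two balls that meet the same support have close centers. Set all other $\mu_j$ to zero. Each ball meets boundedly many supports, and the bound on $|\mu_j|$ follows from Lemma 1(c).

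On $B(x_{ik},\rho_0)$ we have $1+\sum_j\mu_j\chi_j=e(-\omega\cdot\Delta\nu_{ik})$. Since $v\perp\omega$,

$$\Psi(x_{ik}+tv)=\operatorname{Re}\,e(\omega\cdot x_i-\omega\cdot\Delta\nu_i),$$

which depends on neither $k$ nor $t$. ∎

**Proof of the lower bound of Theorem 2.** Take $R=\rho_0^{-s/(s+\tau)}$ and $\theta=cR^{-s}/\log n$. The derivatives of $\theta\Psi$ up to order $s$ are at most $C\theta(R^s+\rho_0^{-s}R^{-\tau}\log n)$, which is a small constant. By Lemma 7, $(f_{\theta\Psi},\Delta)$ is an exact fit to the data of model $0$. Also, $\Psi=\cos(2\pi\omega\cdot x)+o(1)$ uniformly. As in the previous proof, Lemma 6 shows that this fit has error at least $c\theta$. ∎

This bad encoder depends on the sample, so it does not yet bound the minimax error. For that we hide its sample-dependent part inside a random mixing map.

**Proof of the lower bound of Theorem 3 when $\tau>d/2$.** Take

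$$R=\rho_0^{-(s+d/2)/(s+\tau)},\qquad\theta=c_3R^{-s}/\log n .$$

Then $R\le1/\rho_0$ and $\rho_0^s=o(\theta)$. Let the real and imaginary parts of $\eta_j/(c_2\rho_0^s)$, $j\in\mathbb Z^d$, be independent with density $\cos^2(\pi t/2)$ on $[-1,1]$. For $\vartheta\in\{0,\theta\}$, put

$$\phi_{\vartheta,\eta}(x)=\operatorname{Re}\Big[e(\omega\cdot x)\Big(\vartheta+\sum_j\eta_j\chi_j(x)\Big)\Big].$$

For small $c_2$ and $c_3$, this defines two priors on $\mathcal M$, one for each $\vartheta$.

Condition on points $x_1,\dots,x_n$ for which Lemma 7 holds. The square root of the density above is Lipschitz and compactly supported. So a shift by $t$ has squared Hellinger distance $O(t^2)$. By subadditivity over products,

$$\operatorname{TV}\big(\operatorname{law}(\eta+\theta\mu),\operatorname{law}(\eta)\big)\le\frac{C\theta\|\mu\|_2}{c_2\rho_0^s}\le\frac{Cc_3}{c_2}\,\sqrt n\,R^{-s-\tau}\rho_0^{-s}=\frac{Cc_3\sqrt{c_1}}{c_2}\le\frac12,$$

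once $c_3$ is small enough.

We can therefore couple two copies $\eta,\eta'$ so that $\eta'=\eta+\theta\mu$ with conditional probability at least $\frac12$. For other values of the $x_i$, couple them arbitrarily. Each copy has its prior law conditionally on the $x_i$, so each is independent of the $x_i$.

On the event $\eta'=\eta+\theta\mu$, we have $\phi_{\theta,\eta'}-\phi_{0,\eta}=\theta\Psi$. In model $\phi_{0,\eta}$, equation (9) gives $\tilde x_{ik}=x_i+\delta_k+tv$ with $|t|\le C\rho_0^s\le\rho_0$. By Lemma 7, the two models produce identical data. By Lemma 6, the two errors of any estimator sum to at least $c\theta$. This event has probability at least $\frac13$, so one of the two Bayes risks is at least $c\theta/6$. ∎

**Proof of the lower bound $cn^{-s/d}$, with or without labels.** This covers the remaining cases of Theorem 3. Fix a nonzero smooth function $\zeta$, supported in $(0,1)^d$ and orthogonal to the affine functions. Let

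$$\phi_0=c\rho_0^s\sum_j\eta_j\,\zeta(x/\rho_0-j),$$

where the $\eta_j$ are independent uniform signs. Obtain $\phi_1$ by flipping the sign on each grid cube inside $B_{1/2}$ that meets none of the balls $B(x_i+\delta_k,\rho_0)$, $0\le k\le m$. For small $c_1$, at least half of the cubes inside $B_{1/2}$ are flipped.

Given the $x_i$, both functions have the same law. By (9), they produce the same data and the same labels. Their difference is orthogonal to the affine functions and has norm at least $c\rho_0^s$. Lemma 6 finishes the proof. ∎

### 6.4 Proof of Theorem 4

Let $r=m-d$. Taking $T=[d]$ gives $\tau\ge d/r$ for every pattern.

For the chain pattern, split $T$ into maximal intervals. No block meets two of them, so their surpluses add. An interval $S$ that contains $t$ of the extra blocks, counted with multiplicity, has surplus $t+1$. Suppose $i$ extra blocks lie to its left. Then $\min S\ge id/r+1$ and $\max S\le(i+t+1)d/r$. So $|S|\le(t+1)d/r$, and summing over the intervals gives $\tau\le d/r$.

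Now suppose $A\Delta$ is supported in the chain pattern. Row $i$ of $A$ is orthogonal to every $\delta_k$ with $i\notin\mathcal B_k$. The blocks $\{1\},\{1,2\},\dots$ successively force $A_{i1}=\dots=A_{i,i-1}=0$. The blocks $\{d\},\{d-1,d\},\dots$ do the same for the entries after $i$. So $A$ is diagonal. Relabeling the latents contributes a permutation.

The rates follow from Theorem 3, since $m=d$ gives $\tau=\infty$, and $d/r\le d/2$ exactly when $r\ge2$. ∎

### 6.5 Extension to one perturbation per sample

The image experiments of Ahuja et al. (2022a) perturb each scene only once. Theorems 2 and 3 hold unchanged if each $x_i$ receives one perturbation whose index is uniform, independent of $z_i$, and observed. For the upper bounds, apply Lemma 4 separately to each $u_k$. Then apply Lemma 5, with density $q/m$, separately to each term of $\mathcal T'_{k\xi}(U)$. The lower bounds persist because the learner sees a subset of the original data.
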